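# From Actionability to Extraction: Tight Query Bounds for Counterfactual Interfaces to Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual explanations allow a decision tree to be extracted exactly, provided that the attacker can confine each explanation to a box of its choice. A recourse service may offer other controls instead, such as immutable features or feature weights, or none at all. We ask how the cost of extraction depends on these controls. For every interface built from them, we determine the number of queries needed to extract a tree with $L$ leaves to fidelity $1-\varepsilon$, up to polylogarithmic factors in each fixed dimension $m$. For fixed $L$, unconstrained nearest counterfactuals only lower the cost from $\varepsilon^{-1}$ to $\varepsilon^{-(1-1/m)}$. Letting the user freeze features lowers it to $\varepsilon^{-\alpha_m}$, where $\alpha_m$ solves a linear program. Its first values are $1/3,\ 2/5,\ 4/9,\ 15/32$, and $1-\alpha_m\sim\ln\ln m/\ln m$. Feature weights make the cost polylogarithmic. All three gains disappear when the explanations are only locally optimal.

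## 1 Introduction

A counterfactual explanation tells a user how to change an input in order to obtain a different decision. The advice is useful only if the user can follow it. Recourse tools therefore accept *actionability constraints*: a user may declare features immutable, restrict their ranges, or say how costly each one is to change (Ustun et al., 2019; Mothilal et al., 2020).

The same explanations help an attacker copy the model. Khouna, Ferry and Vidal (2025) showed that their Tree Reconstruction Attack (TRA) recovers any tree exactly, with a number of queries bounded in terms of its split levels. Locally optimal explanations suffice, and their experiments show little benefit from global optimality.

Their oracle takes a region as an argument, and TRA uses it to restrict the range of every feature. This leaves a basic question open: *which part of the oracle makes extraction cheap?* A provider needs the answer to decide which controls to expose. To our knowledge, the query complexity of extracting trees over continuous features was unknown even for the plain nearest-counterfactual oracle.

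Our contributions are the following:

- We describe an explanation interface by the combinations of controls it permits, and give one formula for the query complexity of every such interface.
- We introduce the Dyadic Probing Attack (DPA), which attains this formula up to polylogarithmic factors. It works for every norm and tolerates approximately nearest explanations.
- We prove matching lower bounds for all randomized adaptive attacks, with either globally or locally optimal explanations.
- We evaluate the formula for the standard interfaces (Table 1).

**Table 1.** The exponent $\gamma$ such that fidelity $1-\varepsilon$ costs $\varepsilon^{-\gamma}$ queries, up to polylogarithmic factors, for fixed $m\ge2$ and $L\ge4m+1$.

| Interface | Locally optimal | Globally optimal |
|---|---|---|
| Labels only | $1$ | $1$ |
| Unconstrained counterfactuals | $1$ | $1-1/m$ |
| Ranges on at most $k<m$ features | $1$ | $1-(k+1)/m$ |
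| User may freeze any features | $1$ | $\alpha_m=1-(1+o(1))\frac{\ln\ln m}{\ln m}$ |
| User sets feature weights | $1$ | $0$ |
| Ranges on all features, as in TRA | $0$ | $0$ |

## 2 Actionability Constraints, Hidden Regions and Query Complexity

**Explanations as searches.** A nearest counterfactual reveals a boundary point. It also shows that every cheaper feasible point has the label of the query. This second piece of information lets an attacker search a large region at once.

**Thin leaves.** Inside a thin leaf, the nearest boundary is always close, so the searched region is small. A box of another class can hide in such a leaf. Each control gives the attacker a way around the thin direction: it can be frozen, restricted to a range, or made expensive.

**A game of scales.** The tree chooses the side lengths of the leaf and of the hidden box, whose volume must be large enough to affect fidelity. The attacker chooses the controls. We show that the value of this game determines the cost of extracting arbitrary trees. The key step is an entropy inequality, which implies that no set hides substantially better than the best box of the same volume.

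## 3 Method

### 3.1 Problem Statement

Let $\mathcal X=[0,1]^m$ with $m\ge2$. Let $\mathcal F_L$ be the set of classification trees with at most $L$ leaves and axis-parallel splits. Fix any norm, scaled so that $\|v\|_\infty\le\|v\|\le\Lambda\|v\|_\infty$. We write $\log$ for the base-2 logarithm, $|a|=\sum_i a_i$, and $u_+=\max\{u,0\}$. Implicit constants depend only on $m$ and the norm, and $\widetilde\Theta$ hides at most a factor $\log^{4m+1}(L/\varepsilon)$.

**Definition 3.1.** A *query* consists of a point $x\in\mathcal X$, a closed box $\mathcal E=\prod_i\mathcal E_i\subseteq\mathcal X$ containing $x$, and positive weights $w$. The cost of a point $y$ is $d(x,y)=\|(w_i(y_i-x_i))_i\|$. A *mode* gives each feature one of four statuses:

| Status | $\mathcal E_i$ | $w_i$ |
|---|---|---|
| frozen | $\{x_i\}$ | $1$ |
| ranged | chosen by the user | $1$ |
| free | $[0,1]$ | $1$ |
| weighted | $[0,1]$ | chosen by the user |

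An *interface* $\mathcal M$ is a set of permitted modes. It always includes the all-frozen mode, which is a label query. We write $\mathcal M_0$ for the set of its modes that have only frozen and ranged features.

**Definition 3.2.** Let $C_f(x,\mathcal E)$ be the closure of $\{y\in\mathcal E:f(y)\ne f(x)\}$. An oracle returns $f(x)$ and a point $x'\in C_f(x,\mathcal E)$, or reports that this set is empty. It is *globally optimal* if $x'$ minimizes $d(x,\cdot)$ on this set, and *locally optimal* if $x'$ is a local minimizer on it. It is *$\kappa$-approximate* if $d(x,x')$ is at most $\kappa\ge1$ times the minimum.

The *error* of a surrogate $\hat f$ is $\operatorname{vol}\{x:\hat f(x)\ne f(x)\}$, that is, one minus its fidelity on uniform inputs.

**Definition 3.3.** $Q^{\rm glob}_{\mathcal M}(L,\varepsilon)$ is the infimum of the numbers $N$ for which some randomized attack has expected error at most $\varepsilon$ and makes at most $N$ queries in expectation, for every $f\in\mathcal F_L$ and every globally optimal oracle. $Q^{\rm loc}_{\mathcal M}(L,\varepsilon)$ is defined in the same way for locally optimal oracles.

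We can now write down the game of Section 2. For $a,b\in\mathbb R_{\ge0}^m$, picture a leaf with sides $2^{-a_i}$ and a hidden box with sides $2^{-a_i-b_i}$. For a mode $M$, let $t$ be the largest $a_i$ among its free features, with $t=-\infty$ if there are none. Define

$$
c_M(a,b)=\sum_{i\text{ frozen}}b_i+\sum_{i\text{ free or ranged}}\min\{b_i,(t-a_i)_+\}.
$$

A random query in mode $M$ will detect the hidden box with probability about $2^{-c_M(a,b)}$. The value of the game is

$$
\Phi_{\mathcal M}(L,\varepsilon)=\max_{a,b\ge0}\Big\{\min_{M\in\mathcal M}c_M(a,b)\ :\ |b|\le\log\tfrac1\varepsilon,\ \ |a|+|b|\le\log\tfrac L\varepsilon\Big\}.\tag{1}
$$

### 3.2 Dyadic Probing Attack algorithm

**Algorithm Overview.** DPA covers most of $\mathcal X$ by boxes on which $f$ is nearly constant. Set

$$
h=\Big\lceil\log\frac{16mL}{\varepsilon}\Big\rceil,\quad W=L(8h)^m,\quad H=(h+1)^m,\quad\theta=\frac{L}{12WH},\quad\delta=\frac{\varepsilon}{8WH},
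$$

$$
T=\Big\lceil(4\kappa\Lambda)^m\,\theta^{-1}\,2^{\Phi_{\mathcal M}(L,\varepsilon)}\ln(1/\delta)\Big\rceil.
$$

A *dyadic box* is a product of intervals $[j2^{-s},(j+1)2^{-s})\subseteq[0,1]$, where $j$ and $0\le s\le h$ are integers that may vary between features. Almost every point lies in exactly $H$ dyadic boxes.

Let $D$ be a dyadic box with sides $\ell_i$, and let $\lambda_D$ be the label of its center. A *probe* of $D$ in mode $M$ is the following query.

1. Let $r$ be the smallest $\ell_i$ among the free features, or $r=2\Lambda$ if there are none.
2. Draw $x$ uniformly in $D$. Take $\mathcal E_i=\overline{D_i}$ for ranged features and $w_i=r/\ell_i$ for weighted features.
3. *Reject* if $f(x)\ne\lambda_D$ or if the oracle returns a point of cost less than $r$.

> **Algorithm 1: Dyadic Probing Attack (DPA)**
>
> While the accepted boxes leave more than $\varepsilon/2$ of the volume uncovered:
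>
> 1. Draw a uniformly random uncovered point.
> 2. *Test* each dyadic box $D$ that contains it and has not been tested: query $\lambda_D$, then make $T$ probes in each mode of $\mathcal M$.
> 3. *Accept* each box for which no probe rejects.
>
> Give each covered point the label $\lambda_D$ of the first accepted box containing it. Label the other points arbitrarily.

**Illustrative Example.** Take $m=2$ and ignore constant factors. A square of area $\varepsilon$ fits inside a strip of width $\varepsilon^{1/2}$. An unconstrained query in the strip sees only a distance $\varepsilon^{1/2}$, so finding the square takes $\varepsilon^{-1/2}$ queries. Freezing the short coordinate scans the whole length of the strip and finds it at once.

Against an attacker who can freeze, the tree does better with a strip of width $\varepsilon^{1/3}$. It hides a box measuring $\varepsilon^{2/3}$ across the strip and $\varepsilon^{1/3}$ along it. Freezing either coordinate, or neither, now succeeds with probability $\varepsilon^{1/3}$.

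**Theorem 3.4.** *Let $L\ge1$ and $0<\varepsilon\le1/2$. For every interface $\mathcal M$, every $f\in\mathcal F_L$ and every $\kappa$-approximate oracle, DPA has expected error at most $\varepsilon$. Its expected number of queries is*

$$
O\big(\kappa^mL\,2^{\Phi_{\mathcal M}(L,\varepsilon)}\log^{4m+1}(L/\varepsilon)\big).
$$

*If $\mathcal M=\mathcal M_0$, DPA with $\kappa=1$ has the same guarantee for every locally optimal oracle.*

**Theorem 3.5.** *There is $\varepsilon_0=\varepsilon_0(m)>0$ such that, for every interface $\mathcal M$, every $L\ge4m+1$ and every $0<\varepsilon\le\varepsilon_0$,*

$$
Q^{\rm glob}_{\mathcal M}(L,\varepsilon)=\widetilde\Theta\big(L\,2^{\Phi_{\mathcal M}(L,\varepsilon)}\big),\qquad
Q^{\rm loc}_{\mathcal M}(L,\varepsilon)=\widetilde\Theta\big(L\,2^{\Phi_{\mathcal M_0}(L,\varepsilon)}\big).
$$

*The lower bounds lose no logarithmic factor and use only two classes. They still hold if free features may carry one-sided constraints, such as "can only increase".*

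All proofs are in Appendix A. The proof of Theorem 3.4 uses only that $\mathcal X$ is covered by $L$ boxes on which $f$ is constant. It therefore applies to tree ensembles, with $L$ the size of such a cover.

## 4 Results for Standard Interfaces

We now evaluate (1), assuming $L\ge4m+1$ and $\varepsilon\le\varepsilon_0$. The all-frozen mode is always included.

**Result 1. Unconstrained nearest counterfactuals lower the exponent by only $1/m$.** Each permitted range lowers it by another $1/m$.

**Corollary 4.1.** *Let $0\le k\le m-1$. If the user may range any $k$ or fewer features and the others are free, then*

$$
Q^{\rm glob}_{\mathcal M}(L,\varepsilon)=\widetilde\Theta\Big(\min\Big\{\frac L\varepsilon,\ L\Big(\frac L\varepsilon\Big)^{1-(k+1)/m}\Big\}\Big).
$$

**Result 2. Letting users freeze features leaks much more.** A query with a frozen feature searches a set of volume zero. Even so, freezing lowers the exponent as much as about $m\ln\ln m/\ln m$ ranges would. Define $\alpha_m$ by

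$$
1-\alpha_m=\min\Big\{G+|a|\ :\ |e|=1,\ \ e\ge a,\ \ a_1\ge\dots\ge a_m\ge0,\ \ \sum_{i\ge j}(e_i-a_j)_+\le G\ \ \forall j\Big\}.\tag{2}
$$

This becomes a linear program after adding one variable for each positive part, so $\alpha_m$ is rational.

**Theorem 4.2.** *Suppose that the user may freeze any features and the others are free.*

1. *We have $\alpha_m\log(1/\varepsilon)\le\Phi_{\mathcal M}(L,\varepsilon)\le\alpha_m\log(L/\varepsilon)$. If $\varepsilon\le L^{-3m}$, then $Q^{\rm glob}_{\mathcal M}(L,\varepsilon)=\widetilde\Theta\big(L(L/\varepsilon)^{\alpha_m}\big)$.*
2. *For $m=2,3,4,5,6$, the exponent $\alpha_m$ equals $\frac13,\frac25,\frac49,\frac{15}{32},\frac{29}{60}$.*
3. *If $q\ge2$ is an integer and $m\le q+q^2+\dots+q^q$, then $\alpha_m\le1-1/q$.*
4. *As $m\to\infty$, $1-\alpha_m=(1+o(1))\ln\ln m/\ln m$.*

For example, with 39 features the unconstrained exponent is $38/39$, while $\alpha_{39}\le2/3$. The hard leaves behind part 4 have about $\ln m/\ln\ln m$ groups of features at separate scales. A query can search effectively along only one group at a time.

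**Result 3. Global optimality can decide whether extraction is cheap.** With user-defined weights, it reduces the cost from $L/\varepsilon$ to $L$, up to logarithms. It also matters who chooses the immutable features: a single one imposed by the provider restores the label-only rate.

**Corollary 4.3.**

1. *If some mode has only ranged and weighted features, then $Q^{\rm glob}_{\mathcal M}=\widetilde\Theta(L)$.*
2. *If $\mathcal M_0$ contains only the all-frozen mode, then $Q^{\rm loc}_{\mathcal M}=\widetilde\Theta(L/\varepsilon)$.*
3. *If some feature is frozen in every mode, then both complexities are $\widetilde\Theta(L/\varepsilon)$.*

**Result 4. Under $\ell_p$ costs with finite $p$, exact extraction on a bounded budget requires ranges.** Weights do not suffice, even together with freezing.

**Proposition 4.4.** *Let the norm be $\ell_p$ with $1\le p<\infty$, and suppose that no mode has a ranged feature. For all sufficiently small $\varepsilon$,*

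$$
Q^{\rm glob}_{\mathcal M}(L,\varepsilon)=\Omega\big(L\log^{m-1}(1/\varepsilon)\big).
$$

*In particular, no functionally equivalent attack has a query bound depending only on $m$ and $L$.*

This also shows that the logarithmic factor in Theorem 3.5 cannot be removed entirely.

## 5 Related Works

The closest work is that of Khouna et al. (2025). We take from it the region-constrained oracle, the distinction between local and global optimality, and fidelity on uniform inputs. Their analysis concerns exact extraction with ranges on all features. Earlier attacks either require leaf identifiers to extract a tree (Tramèr et al., 2016) or train surrogates on counterfactuals without query guarantees for trees (Aïvodji et al., 2020; Wang et al., 2022).

Guarantees for unconstrained nearest counterfactuals are known for other model classes. Dissanayake and Dutta (2024) obtain error $O(N^{-2/(m-1)})$ from $N$ queries for smooth convex boundaries. Otto et al. (2026) extract linear classifiers exactly, with a query count that depends on the norm. Mansouri et al. (2025), whose closure convention we follow, identify a single box with two nearest-counterfactual queries under $\ell_1$. By contrast, our lower bound for $L=4m+1$ shows that a box with one hole already needs $\Omega(\varepsilon^{-(1-1/m)})$ queries. Kontonis et al. (2024) study active learning with queries that ask whether a whole region has a given label.

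Our tools have classical sources. The cover of a leaf is a product of Whitney decompositions. Examining the dyadic boxes through an uncovered point is an idea used in the join algorithm of Abo Khamis et al. (2014). Lemma A.2 adapts the entropy proof of Shearer's inequality (Chung et al., 1986), and its comparison of a set with a box is in the spirit of Bollobás and Thomason (1995). The lower bounds use Assouad's method of switching independent hidden bits.

## 6 Conclusions and Discussion

The cost of extracting a tree depends strongly on the controls that accompany its explanations. Formula (1) gives this cost for every interface in our model, and one attack is near-optimal for all of them. Ranges on all features make local optimality sufficient. The gains from freezing and from weights rely on explanations being nearest up to a constant factor.

These are worst-case results for continuous features and uniform inputs. The constants and logarithmic factors grow at least exponentially with $m$, and a particular trained tree may be much easier to extract. We also assume that the query point satisfies its own constraints. Natural next questions are the exact logarithmic factors and the regime in which $m$ grows with $\log(1/\varepsilon)$.

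## A Proofs

### A.1 The upper bound

**Lemma A.1.** *For $0<\varepsilon\le1$ and $s\ge0$, we have $\Phi_{\mathcal M}(L,2^{-s}\varepsilon)\le\Phi_{\mathcal M}(L,\varepsilon)+s$.*

*Proof.* Let $(a,b)$ be feasible in (1) for $(L,2^{-s}\varepsilon)$. If $|b|\le s$, then $c_M(a,b)\le s$ for every $M$, and $\Phi_{\mathcal M}\ge0$. Otherwise, decrease the entries of $b$ by a total of $s$. The new pair is feasible for $(L,\varepsilon)$, and each $c_M$ has decreased by at most $s$. ∎

**Lemma A.2.** *Let $D$ be a box, and let $A\subseteq D$ be a finite union of boxes of relative volume $\mu>0$. There is $b\ge0$ with $|b|=\log(1/\mu)$ and the following property.*

*Take any set $S$ of features, and divide $D_i$ into $n_i$ equal intervals for each $i\in S$. Call two points of $D$ equivalent if they agree outside $S$ and lie in the same interval for each $i\in S$. Then the points equivalent to some point of $A$ have relative volume $\mu^+$ satisfying*

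$$
\log(1/\mu^+)\le\sum_{i\notin S}b_i+\sum_{i\in S}\min\{b_i,\log n_i\}.
$$

*Proof.* Let $Z$ be uniform on $A$, and let $U_i$ be the uniform distribution on $D_i$. With KL denoting relative entropy in bits, set

$$
b_i=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Z_i\mid Z_{<i})\,\|\,U_i\big).
$$

The chain rule gives $|b|=\log(1/\mu)$.

Let $Y_i$ be the index of the interval containing $Z_i$ if $i\in S$, and let $Y_i=Z_i$ otherwise. Let $V_i$ be the image of $U_i$ under the same map, and let $V=\bigotimes_iV_i$. The vector $Y$ lies in a set of $V$-measure $\mu^+$. Hence

$$
\begin{aligned}
\log(1/\mu^+)\le\mathrm{KL}(\mathrm{law}(Y)\,\|\,V)&=\sum_i\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Y_i\mid Y_{<i})\,\|\,V_i\big)\\
&\le\sum_i\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Y_i\mid Z_{<i})\,\|\,V_i\big).
\end{aligned}
$$

The last step uses convexity, since $Y_{<i}$ is a function of $Z_{<i}$. By data processing, the $i$-th term is at most $b_i$. For $i\in S$ it is also at most $\log n_i$, because $V_i$ is uniform on $n_i$ values. ∎

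Let $3D$ be the closed box with the same center as $D$ and three times its side lengths. Call $D$ *safe* if $f$ is constant on $3D\cap\mathcal X$. Write $A_D=\{y\in D:f(y)\ne\lambda_D\}$.

**Lemma A.3.** *Under the hypotheses of Theorem 3.4, a test always accepts a safe box. It accepts with probability at most $\delta$ if*

$$
\operatorname{vol}(A_D)\ge\tau_D:=\theta\varepsilon\max\{1/L,\operatorname{vol}(D)\}.
$$

*Proof.* In a probe, every $y\in\mathcal E$ with $d(x,y)<r$ has $|y_i-x_i|<\ell_i$ for free and weighted features. It has $y_i\in\overline{D_i}$ for the other features. Thus $y\in3D$, and no probe of a safe box rejects.

Now suppose that $\operatorname{vol}(A_D)\ge\tau_D$. Write $\ell_i=2^{-a_i}$, and take $b$ from Lemma A.2 applied to $A_D$. Then $2^{-|b|}\ge\theta\varepsilon$ and $2^{-|a|-|b|}\ge\theta\varepsilon/L$. So $(a,b)$ is feasible for $(L,\theta\varepsilon)$. By Lemma A.1, some mode $M\in\mathcal M$ has

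$$
c_M(a,b)\le\Phi_{\mathcal M}(L,\varepsilon)+\log(1/\theta).
$$

Let $S$ be its set of non-frozen features, and put $n_i=\lceil2\kappa\Lambda w_i\ell_i/r\rceil$. Suppose that the sampled point $x$ is equivalent to some $y\in A_D$. Then $y\in\mathcal E$ and $d(x,y)\le r/(2\kappa)$. Either $f(x)\ne\lambda_D$, or $y$ is a counterfactual and the oracle returns a point of cost at most $r/2$. In both cases the probe rejects. If $M\in\mathcal M_0$, every point of $\mathcal E$ costs at most $\Lambda<r$, so a locally optimal oracle also causes rejection.

For weighted features, $n_i\le4\kappa\Lambda$. For free and ranged features, $n_i\le4\kappa\Lambda\,2^{(t-a_i)_+}$. By Lemma A.2, each probe in mode $M$ rejects with probability at least

$$
(4\kappa\Lambda)^{-m}2^{-c_M(a,b)}\ge\ln(1/\delta)/T.
$$

The probability that none of the $T$ probes rejects is at most $\delta$. ∎

**Lemma A.4.** *There is a family of at most $W$ safe dyadic boxes covering all but $\varepsilon/4$ of the volume of $\mathcal X$.*

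*Proof.* Let $I$ be a side of a leaf. Call a dyadic interval $J$ of length at least $2^{-h}$ *good* if $3J\subseteq I$. The good intervals cover every point of $I$ at distance more than $2\cdot2^{-h}$ from both endpoints.

The interval $[0,1)$ is not good. If $J$ is a maximal good interval of length $s$, its parent is not good, so all of $J$ lies within $4s$ of an endpoint of $I$. There are thus at most 8 maximal good intervals of each length, and at most $8h$ in total.

Taking products gives at most $(8h)^m$ safe boxes in each leaf. They miss volume at most $4m2^{-h}$ of that leaf, and $4mL2^{-h}\le\varepsilon/4$. ∎

**Proof of Theorem 3.4.** In each iteration the uncovered volume exceeds $\varepsilon/2$. With probability at least $1/2$, the sampled point therefore lies in a box of Lemma A.4. This box has not been accepted, so by Lemma A.3 it has not been tested, and it is accepted in this iteration. This can happen at most $W$ times. The expected number of iterations is thus at most $2W$, and the expected number of tests is at most $2WH$.

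Each test uses at most $1+4^mT$ queries. Since $WH=O(Lh^{2m})$ and $T=O(\kappa^m2^{\Phi_{\mathcal M}}h^{2m+1})$, the query bound follows.

A misclassified point is either uncovered or lies in $A_D$ for some accepted $D$. There are three contributions to the expected error.

- Uncovered points contribute at most $\varepsilon/2$.
- Accepted boxes with $\operatorname{vol}(A_D)\ge\tau_D$ contribute at most $2WH\delta=\varepsilon/4$, since each test uses fresh randomness.
- The other accepted boxes contribute at most $\mathbb E\sum_{D\text{ tested}}\tau_D$. The volumes of all dyadic boxes sum to $H$, so this is at most $\theta\varepsilon(2WH/L+H)\le3\theta\varepsilon WH/L=\varepsilon/4$. ∎

### A.2 The lower bounds

**Construction.** Boxes in this construction are products of intervals $(u,u']$. Divide feature $i$ into $g_i$ equal intervals, where $\prod_i g_i\ge L$. Select

$$
K=\lfloor L/(4m+1)\rfloor\ge L/(8m+2)
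$$

cells of this grid. Let $R_k$ be the product of the middle thirds of the sides of the $k$-th cell. Its sides are $\ell_i=1/(3g_i)$. Let $f_0$ be the indicator of $\bigcup_kR_k$.

Independently for each $k$, choose a random box $B_k$ whose closure lies in the interior of $R_k$, and an independent fair bit $\sigma_k$. Obtain $f$ from $f_0$ by giving label 0 to every $B_k$ with $\sigma_k=1$. Grid hyperplanes separate the selected cells by a tree with $K$ leaves. In each leaf, $4m$ more splits isolate $R_k$ and $B_k$. Hence $f\in\mathcal F_L$.

We use the following oracles, and associate a *footprint* with each query.

- The *global oracle* returns the lexicographically smallest minimizer. The footprint is $\{y\in\mathcal E:d(x,y)\le\rho_0\}$. Here $\rho_0$ is the optimal cost for $f_0$, or $\infty$ if $C_{f_0}(x,\mathcal E)$ is empty.
- The *local oracle* returns the global answer for $f_0$ if $f(x)=f_0(x)$ and $C_{f_0}(x,\mathcal E)\ne\emptyset$. Otherwise it returns the global answer for $f$. The footprint is $\{x\}$ if $C_{f_0}(x,\mathcal E)\ne\emptyset$, and $\mathcal E$ otherwise.

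The second oracle is indeed locally optimal. A minimizer for $f_0$ lies on the boundary of some $R_k$, since otherwise it could be moved toward $x$. The models $f$ and $f_0$ agree in a neighborhood of that boundary.

A footprint contains $x$ and does not depend on the hidden boxes or bits. Say that a query *touches* $B_k$ if $x\in R_k$ and its footprint meets $\overline{B_k}$.

**Lemma A.5.** *Suppose that every $B_k$ has volume at least $v$, where $Kv\ge4\varepsilon$. Suppose also that each fixed query touches each $B_k$ with probability at most $\pi$. Then every attack with expected error at most $\varepsilon$ makes at least $K/(4\pi)$ queries in expectation.*

*Proof.* We first show that switching $\sigma_k$ does not change the answer to a query that does not touch $B_k$. For such a query, $x\notin\overline{B_k}$. The two models give $x$ the same label, and their sets $C_f(x,\mathcal E)$ agree outside $\overline{B_k}$. For the global oracle, it suffices to show that no $y\in\mathcal E\cap\overline{B_k}$ is a minimizer in either model.

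- If $x\notin R_k$, the segment $[x,y)$ lies in $\mathcal E$. It contains a point outside all the boxes $R_j$ and a point of $R_k\setminus\overline{B_k}$. These have labels 0 and 1, so one of them is a counterfactual cheaper than $y$.
- If $x\in R_k$, then $d(x,y)>\rho_0$. Every counterfactual for $f_0$ is a counterfactual for both models, so $y$ is not a minimizer.

The local oracle uses the same branch of its definition for both models. In the first branch, its answer depends only on $f_0$. In the second, either $x\notin R_k$, or $C_{f_0}(x,\mathcal E)=\emptyset$ and $\mathcal E$ misses $\overline{B_k}$. The global answers agree in both cases. This proves the claim.

Let $N_k$ count the queries with $x\in R_k$. Given $\sigma_k=0$, the execution is independent of $B_k$. The conditional probability that it touches $B_k$ is therefore at most

$$
\pi\,\mathbb E[N_k\mid\sigma_k=0]\le2\pi\,\mathbb EN_k.
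$$

If it does not touch $B_k$, switching $\sigma_k$ while keeping all other randomness fixed leaves the output unchanged. The errors on $B_k$ in the two executions then sum to at least $v$. So the expected error inside $R_k$ is at least $\frac v2(1-2\pi\,\mathbb EN_k)$.

Let $N$ be the expected total number of queries. Summing over $k$ gives $\varepsilon\ge\frac v2(K-2\pi N)$. Since $\varepsilon\le Kv/4$, we obtain $N\ge K/(4\pi)$. ∎

**Proof of Theorem 3.5.** The upper bounds follow from Theorem 3.4, applied to $\mathcal M$ and to $\mathcal M_0$.

For the global lower bound, set $\varepsilon_0^{-1}=4(8m+2)36^m$ and $\varepsilon'=\varepsilon/\varepsilon_0\le1$. Let $(a,b)$ attain $\Phi_{\mathcal M}(L,\varepsilon')$. If $|a|<\log L$, add the same constant to every $a_i$ until $|a|=\log L$. This preserves feasibility and every $c_M$.

Take $g_i=\lceil2^{a_i}\rceil$. Divide the middle third of side $i$ of $R_k$ into $n_i=\lceil2^{b_i}\rceil$ equal intervals. Form $B_k$ by choosing one interval uniformly and independently for each feature. Its volume is

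$$
v=\prod_i\frac1{9g_in_i}\ge36^{-m}\frac{\varepsilon'}L,
$$

so $Kv\ge4\varepsilon$.

Fix a query in mode $M$ with $x\in R_k$. For each feature, we bound the probability that the chosen closed interval meets the projection of the footprint. For a frozen feature, it is at most $2/n_i\le2\cdot2^{-b_i}$.

If $M$ has free features, choose a free $j$ with $a_j=t$. Leaving $R_k$ along feature $j$ shows that $\rho_0\le\Lambda\ell_j$. This remains true under a one-sided constraint. For every free or ranged $i$, the projection of the footprint therefore lies within $\Lambda\ell_j$ of $x_i$. It meets at most $2+6\Lambda n_i\ell_j/\ell_i$ of the intervals. The probability for feature $i$ is at most

$$
\min\{1,\ 2\cdot2^{-b_i}+12\Lambda\,2^{a_i-t}\}\le14\Lambda\,2^{-\min\{b_i,(t-a_i)_+\}}.
$$

Bound the remaining factors by 1. By independence, the query touches $B_k$ with probability at most

$$
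(14\Lambda)^m2^{-c_M(a,b)}\le(14\Lambda)^m2^{-\Phi_{\mathcal M}(L,\varepsilon')}.
$$

Lemmas A.5 and A.1 now give $Q^{\rm glob}_{\mathcal M}(L,\varepsilon)=\Omega(L\,2^{\Phi_{\mathcal M}(L,\varepsilon)})$.

For the local lower bound, use the same construction with $(a,b)$ attaining $\Phi_{\mathcal M_0}(L,\varepsilon')$. In a mode $M\in\mathcal M_0$, the frozen features bound the touching probability by $2^m2^{-c_M(a,b)}$. Every other mode has a free or weighted feature along which $x$ can leave $R_k$. The footprint is then $\{x\}$, and the probability is at most $2^m2^{-|b|}$. Both bounds are at most $2^m2^{-\Phi_{\mathcal M_0}(L,\varepsilon')}$, and we conclude as before. ∎

**Proof of Proposition 4.4.** Take $g_i=\lceil L^{1/m}\rceil$ and $n=\lfloor\log(1/\varepsilon)/(2m)\rfloor$. In coordinates that identify $R_k$ with $(0,1]^m$, let

$$
B_k=\prod_i(2^{-s_i-1},2^{-s_i}],
$$

where the $s_i$ are independent and uniform in $\{1,\dots,n\}$. The volume of $B_k$ in $\mathcal X$ is at least $v=6^{-m}2^{-m(n+1)}/L\ge12^{-m}\sqrt\varepsilon/L$. Thus $Kv\ge4\varepsilon$ for small $\varepsilon$.

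Let a query point in $R_k$ have coordinates $\xi$. Moving to the lower face along any non-frozen feature $i$ shows that $\rho_0\le w_i\ell_i\xi_i$. Every point $\zeta$ of the global footprint therefore satisfies

$$
\sum_i|\zeta_i/\xi_i-1|^p\le1.
$$

Hence all but at most one of its coordinates lie in $[(1-2^{-1/p})\xi_i,\,2\xi_i]$. Each such interval meets $O(1)$ of the intervals $[2^{-s-1},2^{-s}]$. A union bound over the exceptional coordinate gives $\pi=O(n^{-(m-1)})$, and Lemma A.5 gives the stated bound.

A functionally equivalent attack has error at most $\varepsilon$ for every $\varepsilon>0$, which proves the last assertion. ∎

### A.3 Evaluation of the exponents

**Proof of Corollary 4.1.** Let $u=\log(L/\varepsilon)$. We show that $\Phi_{\mathcal M}=\min\{\log(1/\varepsilon),(1-\frac{k+1}m)u\}$.

For any feasible $(a,b)$, we have $c_M\le|b|\le\log(1/\varepsilon)$. Range the $k$ features with the largest $a_i$, so that $t$ is the $(k+1)$-th largest value. The top $k+1$ features contribute zero to $c_M$, and each other feature contributes at most $\min\{b_i,t\}$. Since $|a|\ge(k+1)t$,

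$$
c_M\le\min\{(m-k-1)t,\ u-(k+1)t\}\le\big(1-\tfrac{k+1}m\big)u.
$$

This settles the case $k=m-1$. For smaller $k$, give $k+1$ features $a_i=u/m$ and $b_i=0$. Give the others $a_i=0$ and $b_i=\min\{u/m,\ \log(1/\varepsilon)/(m-k-1)\}$. This pair is feasible. Every mode except the all-frozen one leaves one of the first $k+1$ features free. Hence $c_M=|b|$ for every mode, which matches the upper bound. ∎

**Proof of Corollary 4.3.** In part 1, the given mode has $c_M=0$. In part 3, take $a=0$ and put all of $|b|=\log(1/\varepsilon)$ on the feature that is always frozen. Then $c_M=\log(1/\varepsilon)$ for every mode, which is the largest possible value. Part 2 is the same calculation for $\mathcal M_0$. Now apply Theorem 3.5. ∎

**Proof of Theorem 4.2.** Order the features so that $a_1\ge\dots\ge a_m$, and put $e=a+b$. If $j$ is the smallest index in the set $S$ of free features, then

$$
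c_M(a,b)=|b|-\sum_{i\in S}(e_i-a_j)_+.
$$

For a given $j$, the best set is $S=\{j,\dots,m\}$. Therefore

$$
\min_Mc_M(a,b)=|e|-|a|-G,\qquad\text{where }G=\max_j\sum_{i\ge j}(e_i-a_j)_+.
$$

By (2) and homogeneity, $\alpha_m$ is the maximum of $\min_Mc_M(a,b)/(|a|+|b|)$. Adding features with $a_i=b_i=0$ does not change this ratio, so $\alpha_m$ is nondecreasing in $m$.

*Part 2.* Each triple $(a,e,G)$ below is feasible for (2) after division by $|e|$, and its objective value is $p_1$.

| $m$ | $a$ | $e$ | $G$ | $p$ |
|---|---|---|---|---|
| 2 | $(1,0)$ | $(2,1)$ | 1 | $(2,1)/3$ |
| 3 | $(1,0,0)$ | $(3,1,1)$ | 2 | $(3,2,0)/5$ |
| 4 | $(3,1,0,0)$ | $(9,3,3,3)$ | 6 | $(5,3,1,0)/9$ |
| 5 | $(4,1,0,0,0)$ | $(16,4,4,4,4)$ | 12 | $(17,8,7,0,0)/32$ |
| 6 | $(20,8,5,0,0,0)$ | $(80,20,20,20,20,20)$ | 60 | $(31,12,15,2,0,0)/60$ |

To prove optimality, set $z_{ij}=p_j$ for $2\le j\le i$, and $z_{i1}=p_1-\sum_{2\le j\le i}p_j$. In each row of the table,

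$$
|p|=1,\qquad0\le z_{ij}\le p_j,\qquad\sum_{j\le i}z_{ij}=p_1,\qquad\sum_{i\ge j}z_{ij}\le1.
$$

Every feasible point of (2) thus satisfies

$$
G\ge\sum_jp_j\sum_{i\ge j}(e_i-a_j)_+\ge\sum_j\sum_{i\ge j}z_{ij}(e_i-a_j)\ge p_1-|a|.
$$

Hence $\alpha_m=1-p_1$.

*Part 1.* Homogeneity gives $\Phi_{\mathcal M}\le\alpha_m\log(L/\varepsilon)$. Let $(a,b)$ attain $\alpha_m$, with $|a|+|b|=1$. Multiplying this pair by $\log(1/\varepsilon)$ gives $\Phi_{\mathcal M}\ge\alpha_m\log(1/\varepsilon)$.

The all-free mode shows that $\alpha_m\le m|a|$. Since $\alpha_m\ge\alpha_2=1/3$, we have $|a|\ge1/(3m)$. If $\varepsilon\le L^{-3m}$, it follows that $|a|\log(L/\varepsilon)\ge\log L$, and so $|b|\log(L/\varepsilon)\le\log(1/\varepsilon)$. The pair multiplied by $\log(L/\varepsilon)$ is then feasible in (1). Thus $\Phi_{\mathcal M}=\alpha_m\log(L/\varepsilon)$, and Theorem 3.5 applies.

*Part 3.* Put $j_0=0$ and $j_s=j_{s-1}+q^{s-1}$ for $s\ge1$. The blocks $I_s=\{i\le m:j_s\le i<j_{s+1}\}$, for $1\le s\le q$, cover all features. Block $I_s$ has at most $q^s$ elements. For a feasible point of (2) and a nonempty block, the constraint at $j_s$ gives

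$$
\sum_{i\in I_s}e_i\le G+q^sa_{j_s}\le G+q\sum_{j_{s-1}<j\le j_s}a_j.
$$

The second inequality holds because the last sum has $q^{s-1}$ terms, each at least $a_{j_s}$. These index ranges are disjoint. Summing over the blocks gives $1\le q(G+|a|)$, so $1-\alpha_m\ge1/q$.

*Part 4.* The least $q$ with $q^q\ge m$ is $(1+o(1))\ln m/\ln\ln m$. Part 3 then gives $1-\alpha_m\ge(1-o(1))\ln\ln m/\ln m$.

For the other direction, take integers $\rho\ge2$ and $k\ge1$ with $\rho^k\le m$. For $s=0,\dots,k-1$, form a group of $\rho^s$ features with

$$
b_i=\rho^{-s},\qquad a_i=\sum_{s<s'<k}\rho^{-s'}.
$$

Give the remaining features $a_i=b_i=0$. Then $|b|=k$ and $|a|\le k/(\rho-1)$.

Suppose that $j$ belongs to group $s$. Every feature $i$ after that group has $e_i\le a_j$, and group $s$ itself contributes at most 1 to $\sum_{i\ge j}(e_i-a_j)_+$. If $j$ belongs to no group, the sum is zero. Thus $G\le1$, and

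$$
1-\alpha_m\le\frac{1+|a|}{k+|a|}\le\frac1k+\frac1{\rho-1}.
$$

Taking $\rho=\lceil\ln m\rceil+1$ and $k=\lfloor\ln m/\ln\rho\rfloor$ makes the right-hand side $(1+o(1))\ln\ln m/\ln m$. ∎
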